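# Sharp Discount Thresholds for Preference-Based Robust Reinforcement Learning from Feasible Trajectory Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting methods for preference-based robust reinforcement learning shrink an ambiguity set of $d$ reward weights at rate $2^{-N/(d-1)}$ in $N$ error-free comparisons, provided that each prescribed cut is realized by two trajectories. We study which guarantees survive when only feasible trajectories with a common start and horizon $T$ can be compared. The setting is a finite communicating MDP with discount factor $\gamma<1$.

Let $\lambda$ be the spectral radius of the transition graph, and let $d$ be at most the number of transitions minus the number of states. For almost every feature map and weight vector, convergence is possible if and only if two distinct infinite trajectories have equal returns. It is possible almost everywhere exactly when $\gamma\lambda\ge1$, and almost nowhere when $\gamma\lambda^2<1$. For $\gamma\lambda>1$, feasible queries almost everywhere attain the optimal exponent in $N$, up to an $O(\gamma^T)$ error.

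A second threshold governs guarantees for all weights. If the features are nondegenerate and each transition lies on a cycle of length at most $L$, the original rate holds up to $O(\gamma^T)$ whenever $\gamma^L\ge1/2$. For every $L\ge2$ with $\gamma^L<1/2$, we construct an MDP in which no method has vanishing worst-case policy loss.

## 1 Introduction

Preference-based reinforcement learning (PbRL) replaces a hand-written reward with comparisons supplied by a decision-maker (DM) (Christiano et al., 2017). When the answers are reliable, each imposes a linear constraint on the reward weights. One can then optimize against the worst remaining reward, as in preference robust optimization (Armbruster & Delage, 2015).

Anonymous (n.d.) develops this approach as preference-based robust reinforcement learning (PbRRL). Its Vertical Cutting Method for a Cuboid (VCMC) bisects one coordinate at a time, so both the ambiguity set and the policy loss are $O(2^{-N/(d-1)})$. The method descends from polyhedral conjoint analysis (Toubia et al., 2004), for which Wei et al. (2026) prove linear convergence using freely chosen attribute vectors.

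In an MDP, the alternatives must be trajectories. The analysis of VCMC takes for granted that every cut is the indifference hyperplane of two of them. Removing this premise raises two challenges.

**Challenge 1: When do feasible comparisons determine the reward?** Skalse et al. (2023) bound the invariances of noiseless comparisons but do not characterize them. We obtain two sharp thresholds in terms of the transition graph, summarized in Table 1.

**Challenge 2: How fast can the ambiguity set shrink?** Comparisons between feasible points can find a best point with few queries (Kane et al., 2017; Cohen-Addad et al., 2025). A best trajectory, however, determines neither the reward nor the right choice between risky actions. We show that above the thresholds, feasible queries attain the same exponent as arbitrary cuts, until the horizon becomes the limiting factor.

Table 1: Results for finite communicating MDPs, under the hypotheses of Theorems 3.1, 3.2 and 4.1.

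| Condition | Instances | Outcome |
|---|---|---|
| $\gamma\lambda^2<1$ | almost all | no method converges |
| $\gamma\lambda<1$ | a set of positive measure | no method converges |
| $\gamma\lambda=1$ | almost all | convergence |
| $\gamma\lambda>1$ | almost all | diameter $O(2^{-(1-\epsilon)N/(d-1)}+\gamma^T)$ |
| $\gamma^L\ge1/2$ | all nondegenerate ones | diameter $O(2^{-N/(d-1)}+\gamma^T)$ |
| $\gamma^L<1/2$, $L\ge2$ | an explicit example | nonvanishing policy loss |

The contributions are as follows.

- We characterize convergence for almost every instance and locate its threshold at $\gamma\lambda=1$.
- We give feasible cutting methods with the optimal exponent for the diameter when $\gamma\lambda>1$, again for almost every instance.
- We show that $\gamma^L=1/2$ is the exact threshold for a guarantee covering all nondegenerate instances with cycle parameter $L\ge2$.
- We prove that for almost every weight vector and large $T$, the diameter stays above $T^{-2}\lambda^{-2T}$. The factor 2 multiplying $T$ cannot be lowered in general.

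Several ingredients come from earlier work. Filling a segment with discounted sequences is standard in repeated games (Sorin, 1986; Fudenberg & Maskin, 1991). Discounted utility over finitely many outcomes, which is the one-state case, was studied by Kochov (2013). Lemma A.3 adapts a density argument of Peres et al. (2000). Lemma A.4 adapts the accumulation of small overlaps used by Fraser et al. (2015).

Section 2 gives the model, Section 3 the methods, and Section 4 the lower bounds and examples. Proofs are in the appendices.

## 2 PbRRL with Feasible Comparisons

### 2.1 Markov Decision Process and Transition Graph

The MDP has a finite state set $\mathcal S$, finitely many actions at each state, and an initial state $s_0$. Its *edges* $e=(s,a,s')\in\mathcal E$ are the transitions of positive probability. We assume throughout that this graph is known and strongly connected. Unless stated otherwise, $0<\gamma<1$.

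Let $A_{ss'}$ count the edges from $s$ to $s'$, and let $\lambda$ be the spectral radius of $A$. Let $\ell(e)$ be the length of a shortest closed walk starting with $e$, and put $L=\max_e\ell(e)$. The graph is *separated* if
$$\gamma^{\ell(e)}+\gamma^{\ell(e')}<1$$
for all distinct edges $e,e'$ leaving the same state.

A known map $\phi:\mathcal E\to\mathbb R^d$, with $d\ge2$ and $\|\phi(e)\|_2\le B$, gives the reward table $r^\star(e)=\theta^{\star\top}\phi(e)$. The unknown weight $\theta^\star$ lies in the probability simplex $\Theta_0$. A path $p=e_0e_1\cdots$ has feature vector $z(p)=\sum_t\gamma^t\phi(e_t)$. Let $Z$ be the compact set of feature vectors of infinite paths from $s_0$.

**Assumption 2.1 (nondegeneracy).** The set $Z-Z$ spans $\mathbb R^d$.

A table gives all infinite paths from $s_0$ the same return exactly when it has the form $f(s)-\gamma f(s')$. These tables form a space of dimension at most $|\mathcal S|$. Hence Assumption 2.1 holds for almost every $\phi$ when $d\le|\mathcal E|-|\mathcal S|$.

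*Almost every instance* means Lebesgue-almost every $\phi$ and then almost every $\theta^\star$. By Fubini's theorem, a property of almost every table holds for $r^\star$ in almost every instance.

### 2.2 Pairwise Comparison Ambiguity Set

A query consists of two paths of length $T$ from $s_0$. The DM chooses the one with larger return and resolves equality by a fixed rule. The ambiguity set $\Theta_N\subseteq\Theta_0$ consists of the weights satisfying the resulting $N$ weak inequalities.

A method *converges* if $\operatorname{diam}\Theta_N\to0$ as $\min(N,T)\to\infty$. An instance is *blocked* if one fixed neighbourhood of $\theta^\star$ in $\Theta_0$ lies in $\Theta_N$ for all $N$, all $T$ and all choices of queries.

Let $J_\theta(\pi)$ be the expected $T$-step return, and let $\hat\pi$ maximize $\min_{\theta\in\Theta_N}J_\theta(\pi)$. Since $\theta^\star\in\Theta_N$ and $J_\theta(\pi)$ is $B/(1-\gamma)$-Lipschitz in $\theta$,
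$$\operatorname{SubOpt}(\hat\pi):=\max_\pi J_{\theta^\star}(\pi)-J_{\theta^\star}(\hat\pi)\le\frac{B}{1-\gamma}\operatorname{diam}\Theta_N .$$
Every upper bound on the diameter therefore bounds the policy loss as well.

To *compare* $z,z'\in Z$ means to query the first $T$ steps of paths realizing them. If $z$ is chosen, every remaining $\theta$ satisfies
$$\theta^\top(z-z')\ge-\Delta_T,\qquad \Delta_T:=\frac{2B\gamma^T}{1-\gamma}.\tag{1}$$

**Remark 2.2.** Each axis-parallel cut of VCMC requires a nonzero feature difference parallel to a prescribed vector. There are countably many cuts and pairs of finite paths. For almost every $\phi$, none of these cuts is feasible at any horizon.

### 2.3 Ties

A table has a *tie* if two distinct infinite paths from $s_0$ have the same return. Equivalently, this happens for two infinite paths that leave some common state by different edges.

**Theorem 2.3.**

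1. *If $\gamma\lambda\ge1$, every table has a tie.*
2. *If $\gamma\lambda<1$, a nonempty open set of tables has no tie.*
3. *If $\gamma\lambda^2<1$, almost every table has no tie.*

## 3 Cutting Methods with Feasible Queries

### 3.1 Algorithm: Cutting Along a Ruler

Two closed walks at a common state, with lengths $\ell,\ell'\le L$ and $\gamma^\ell+\gamma^{\ell'}\ge1$, generate a segment in $Z$ (Lemma A.1). Write the finitely many nondegenerate segments obtained in this way as $[y_i-\omega_i,y_i+\omega_i]$. Each serves as a ruler against which nearby trajectories can be measured.

> **Algorithm 1 (Ruler)**
>
> **Step 1.** For $l=0,1,\dots$ and each $i$, fix points $y_i+w_1,\dots,y_i+w_{d-1}\in Z$ such that $\|w_j\|_2\le2^{-l}$ and $\omega_i,w_1,\dots,w_{d-1}$ is a basis. For $\omega=\pm\omega_i$, test whether the DM chooses $y_i+\omega$ over every $y_i+w_j$, and every $y_i+w_j$ over $y_i-\omega$. Stop at the first successful test.
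>
> **Step 2.** Give each $j$ the interval $[-1,1]$. Cycling through $j$, compare $y_i+w_j$ with $y_i+t\omega$, where $t$ is the midpoint of its interval. Keep the upper half if $y_i+w_j$ is chosen, and the lower half otherwise.

The points in Step 1 exist under Assumption 2.1. Indeed, following a path for a long time and then returning to $s_0$ shows that every neighbourhood of a point of $Z$ contains a scaled translate of $Z$.

### 3.2 Algorithm: Cutting with Look-Ahead

For separated graphs we use a different method. A *loop* is a closed walk at $s_0$. Fix a list of all pairs of loops of equal length.

> **Algorithm 2 (Look-ahead).** At stage $j=1,2,\dots$:
>
> **Step 1.** If the $j$-th listed pair has length at most $T$, query it with a common continuation.
>
> **Step 2.** Repeat the following $j$ times. Let $\rho$ be the current diameter, and stop if $\rho=0$. For $1\le k\le j$, find the least worst-case diameter $\rho_k$ left by an adaptive tree of $k$ queries. Run a tree that minimizes $(\rho_k/\rho)^{1/k}$.

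The search is finite, but we make no claim that it is computationally efficient.

### 3.3 Convergence for Almost Every Instance

**Theorem 3.1.** *Let $2\le d\le|\mathcal E|-|\mathcal S|$. Use Algorithm 2 if the graph is separated and Algorithm 1 otherwise. For almost every instance, the following hold.*

1. *If $r^\star$ has no tie, the instance is blocked.*
2. *If $r^\star$ has a tie, the method converges.*
3. *If $\gamma\lambda>1$, then for every $\epsilon\in(0,1)$ there is a constant $C$, depending on the instance and on $\epsilon$, such that for all $N,T$,*
$$\operatorname{diam}\Theta_N\le C\big(2^{-(1-\epsilon)N/(d-1)}+\gamma^T\big).$$

Together with Theorem 2.3, this shows that convergence for almost every instance is possible **if and only if $\gamma\lambda\ge1$**. The threshold does not depend on $d$ or on the values of the positive transition probabilities.

### 3.4 Convergence for Every Instance

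**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $\gamma^L\ge1/2$. There is a constant $C$, depending only on the graph, $\gamma$ and $\phi$, such that Algorithm 1 satisfies*
$$\operatorname{diam}\Theta_N\le C\big(2^{-N/(d-1)}+\gamma^T\big)$$
*for all $\theta^\star\in\Theta_0$ and all $N,T$.*

## 4 Lower Bounds and Examples

The constant $1/2$ in Theorem 3.2 cannot be reduced, even if only a good policy is required.

**Theorem 4.1.** *Let $L\ge2$ and $\gamma^L<1/2$. There are an integer $n$ and an MDP with cycle parameter $L$, satisfying Assumption 2.1 with $d=2$, in which all weights with $\theta_1\in[1/3,2/3]$ answer every query identically at every horizon. For $T>n$, every method, even a randomized one, has expected suboptimality at least $(\gamma/2)^n/12$ at one of these weights.*

At $\gamma=0.99$, the guarantee therefore holds for all $L\le68$ and can fail at $L=69$.

The next result limits the rates. Its first part is the usual counting bound.

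**Theorem 4.2.** *Fix any MDP as in Section 2.1 and any $\phi$.*

1. *For each deterministic method and each $N,T$, some $\theta^\star$ has $\operatorname{diam}\Theta_N\ge c\,2^{-N/(d-1)}$, where $c>0$ depends only on $d$. For each sequence of horizons $T_N$, almost every $\theta^\star$ has $\operatorname{diam}\Theta_N\ge c\,(N^22^N)^{-1/(d-1)}$ for all large $N$.*
2. *For almost every $\theta^\star$ and all large $T$, any number of queries leaves diameter at least $T^{-2}\lambda^{-2T}$. If $\gamma=1$, the diameter is also at least $T^{-2}(2T+1)^{-|\mathcal E|}$.*

Thus, for almost every weight and $\lambda>1$, the rate of VCMC can last for at most $(2+o(1))(d-1)T\log_2\lambda$ queries.

**Example 4.3 (the horizon terms).** Take one state and $\gamma=1/b$ for an integer $b\ge2$. Use the $2b-1$ actions with features $(i,0)$ or $(0,j)$, where $0\le i,j<b$. The feature differences include $b^{1-T}(I,-J)$ for all integers $0\le I,J<b^T$. Queries can therefore compare $\theta_2/\theta_1$ with every such fraction $I/J$.

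For almost every real number, the denominators $J_k$ of its continued-fraction convergents satisfy $k^{-1}\log J_k\to\text{const}>0$ (Khinchin, 1964). The last two available convergents bracket the number and differ by $1/(J_kJ_{k-1})=b^{-(2-o(1))T}$. Since $\lambda=2b-1$ and $b$ is arbitrary, Theorem 4.2 would be false with $\lambda^{-aT}$ in place of $\lambda^{-2T}$ for any $a<2$.

For $b=2$, Theorem 3.2 applies. Every difference equals $2^{1-T}(I,J)$ for integers $|I|,|J|<2^T$, so no query distinguishes weights with $0<\theta_2/\theta_1<2^{-T}$. Both terms of Theorem 3.2 are therefore necessary in this MDP.

**Example 4.4 (between the spectral thresholds).** Take one state with $\lambda=2q\ge10$ actions, and let $8/\lambda^2\le\gamma<1/\lambda$. Consider tables whose entries are within $1/8$ of $0,1,\dots,q-1,q,2q,\dots,q^2$.

Every $y\in[-q^2,q^2]$ is within $3/4$ of a reward difference $\delta$, so $y=\delta+\gamma y'$ with $|y'|\le q^2$. Iterating shows that $y$ is a difference of two returns. The first two actions differ by at most $5/4\le\gamma q^2$, so suitable continuations produce a tie.

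By Theorems 2.3 and 3.1, convergent and blocked instances both have positive measure here. In particular, the condition $\gamma\lambda^2<1$ is sharp up to a constant factor.

## 5 Conclusion

In finite communicating MDPs, the transition graph decides whether the guarantees of polyhedral elicitation carry over to trajectory comparisons. The threshold is $\gamma\lambda=1$ for almost all instances and $\gamma^L=1/2$ for all nondegenerate instances with cycle parameter $L\ge2$.

Some questions remain. We prove no rate for separated graphs with $\gamma\lambda\le1$. The generic horizon error is located only between $T^{-2}\lambda^{-2T}$ and $O(\gamma^T)$, and our constants are not explicit. Optimality of the exponent in $N$ is proved for the diameter, not for the policy loss.

## References

Anonymous. Query-efficient preference-based robust reinforcement learning from pairwise comparisons. Manuscript under review, n.d.

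B. Armbruster and E. Delage. Decision making under uncertainty when preference information is incomplete. *Management Science*, 61, 2015.

P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

J. Fraser, A. Henderson, E. Olson, and J. Robinson. On the Assouad dimension of self-similar sets with overlaps. *Advances in Mathematics*, 273, 2015.

D. Fudenberg and E. Maskin. On the dispensability of public randomization in discounted repeated games. *Journal of Economic Theory*, 53, 1991.

D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

A. Khinchin. *Continued Fractions*. University of Chicago Press, 1964.

A. Kochov. Geometric discounting in discrete, infinite-horizon choice problems. Working paper, 2013.

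P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

Y. Peres, K. Simon, and B. Solomyak. Self-similar sets of zero Hausdorff measure and positive packing measure. *Israel Journal of Mathematics*, 117, 2000.

J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate, and A. Gleave. Invariance in policy optimisation and partial identifiability in reward learning. *ICML*, 2023.

S. Sorin. On repeated games with complete information. *Mathematics of Operations Research*, 11, 1986.

O. Toubia, J. Hauser, and D. Simester. Polyhedral methods for adaptive choice-based conjoint analysis. *Journal of Marketing Research*, 41, 2004.

J. Wei, J. Liu, and H. Xu. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418, 2026.

## A Auxiliary Results

Put $m=d-1$. Positive constants $c,C$ may change between occurrences and never depend on $N$ or $T$. Let $x(p)\in\mathbb R^{\mathcal E}$ be the discounted edge-count vector of a path, so its return under a table $r$ is $r^\top x(p)$.

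By Perron–Frobenius theory, there are at most $C\lambda^n$ paths of length $n$, and the number of loops of length $n$ has upper growth rate $\lambda$. Loops exist at every large multiple of the period of the graph. We also use Lebesgue's density theorem and three classical facts (see Mattila, 1995, for the first two).

- The attractor of $k$ similarities of ratio $a$ with disjoint images has Hausdorff dimension $\log k/\log(1/a)$.
- (Marstrand–Mattila) If a compact set $X\subset\mathbb R^n$ has Hausdorff dimension greater than 1, then $r^\top X$ has positive length for almost every $r$.
- (Steinhaus) If a compact set $R\subset\mathbb R$ has positive length, then $R-R$ contains an interval around 0.

### A.1 Cycles and Rulers

**Lemma A.1.**

1. *If closed walks $p,q$ at $s$ satisfy $\gamma^{|p|}+\gamma^{|q|}\ge1$, every point of $[z(p^\infty),z(q^\infty)]$ is the feature vector of an infinite path from $s$. Prefixing a fixed path from $s_0$ gives a parallel segment in $Z$.*
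2. *In a separated graph, $\|x(p)-x(q)\|_2\ge c$ whenever $p,q$ leave a common state by different edges.*
3. *If the graph is not separated, then $\gamma\lambda\ge1$.*

*Proof.* (1) The map $y\mapsto z(p)+\gamma^{|p|}y$ is a homothety centred at $z(p^\infty)$, and likewise for $q$. The two images of the segment cover it. Taking preimages repeatedly expresses each point as an infinite concatenation of $p$ and $q$.

(2) Let the first edges be $e,e'$, and put $a=\gamma^{\ell(e)}$, $b=\gamma^{\ell(e')}$. The path $p$ cannot use $e'$ before time $\ell(e)$, and successive uses are at least $\ell(e')$ steps apart. Thus $x_{e'}(p)\le a/(1-b)<1\le x_{e'}(q)$.

(3) Take shortest closed walks starting with two edges at a state $s$ for which $a+b\ge1$. Their concatenations are all distinct. Hence $\sum_n\gamma^n(A^n)_{ss}\ge\sum_k(a+b)^k=\infty$, which forces $\gamma\lambda\ge1$. ∎

**Lemma A.2.** *Suppose that Assumption 2.1 holds and $\max_i|\theta^{\star\top}\omega_i|\ge\mu>0$. Then Algorithm 1 gives $\operatorname{diam}\Theta_N\le C(2^{-N/m}+\gamma^T)$, where $C$ depends on $\theta^\star$ only through $\mu$.*

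*Proof.* By enlarging $C$, we may assume that $N$ and $T$ are large. Once $2^{-l},\Delta_T\le\mu/3$, (1) shows that the test succeeds for the best ruler with the correct sign. Step 1 therefore uses boundedly many queries and ends with one of finitely many bases.

After a successful test, every remaining $\theta$ satisfies $|\theta^\top w_j|\le\theta^\top\omega+\Delta_T$ for all $j$. Because $\omega,w_1,\dots,w_m$ is a basis and $\|\theta\|_2\ge d^{-1/2}$, this implies $\theta^\top\omega\ge c$ for large $T$.

Put $t_j(\theta)=\theta^\top w_j/\theta^\top\omega$. By (1), $t_j(\theta)$ stays within $\Delta_T/c$ of the $j$-th interval. After $k$ bisections, it varies by at most $2^{1-k}+2\Delta_T/c$ over the ambiguity set.

The nonnegative vector $\theta/\theta^\top\omega$ is an affine function of $(t_j)_j$, and its coordinate sum is at least $1/\|\omega\|_2$. Normalizing that sum recovers $\theta$ by a Lipschitz map. Finally, $k\ge N/m-C$. ∎

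### A.2 Offsets

Two loops $p,q$ of the same length $n$ have *offset* $w=\gamma^{-n}(z(p)-z(q))$. Let $O$ be the set of offsets. It is symmetric and contains 0. If $w,w'\in O$ come from lengths $n,n'$, concatenation gives
$$\gamma^{-n'}w+w'\in O,\qquad \gamma^n(w+Z-Z)\subseteq Z-Z.\tag{2}$$
Taking $w'=0$ shows that $\beta O\subseteq O$ for some $\beta>1$.

Under Assumption 2.1, $O$ spans $\mathbb R^d$. Indeed, suppose $u\perp O$. Comparing $p^{|q|}$ with $q^{|p|}$ shows that $u^\top z(p^\infty)$ is the same for all loops $p$. These points are dense in $Z$, so $u=0$.

Call $\theta$ *fine* if $\theta^\top O$ contains nonzero numbers arbitrarily close to 0.

**Lemma A.3.** *In a separated graph, for almost every instance in which $r^\star$ has a tie, $\theta^\star$ is fine.*

*Proof.* Let $\widetilde O$ be the countable set of nonzero offsets formed with $x$ in place of $z$. For $a>0$, define the closed set
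$$U_a=\{r:|r^\top w|\ge a\text{ for all }w\in\widetilde O\}.$$

Suppose that $r$ has a tie. Truncate the two tied paths at time $n$ and complete them to loops of equal length. Both can return to $s_0$ at a multiple of the period, so boundedly many extra steps suffice. The resulting offsets satisfy $|r^\top w_n|\le C$. By Lemma A.1(2), $\|w_n\|_2\to\infty$.

The slab $\{r':|r'^\top w_n|<a\}$ misses $U_a$. It contains an open ball of radius $a/\|w_n\|_2$ whose centre is within $C/\|w_n\|_2$ of $r$. Hence $r$ is not a density point of $U_a$.

It follows that almost every table with a tie lies in no $U_{1/j}$. Almost every table is also nonzero on all of $\widetilde O$. These two facts prove the claim. ∎

**Lemma A.4.** *Suppose that Assumption 2.1 holds, $\theta$ is fine, and $u$ is not parallel to $\theta$. For all $\eta,M>0$, some $w\in O$ satisfies $|\theta^\top w|<\eta$ and $u^\top w>M$.*

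*Proof.* Let $\Omega$ be the closure of the image of $O$ under $w\mapsto(\theta^\top w,u^\top w)$. Choose image points $(a_k,b_k)$ with $0\ne a_k\to0$. If $\limsup|b_k|>0$, multiply by a fixed large power of $\beta$, adjust the sign, and take a suitable large $k$.

Otherwise $(a_k,b_k)\to0$, and along a subsequence its direction tends to a unit vector $\xi$. We claim that $\Omega+\mathbb R\xi\subseteq\Omega$.

Let $v$ be the image of an offset of length $n'$, and fix $\delta>0$. By (2),
$$v\pm\gamma^{-n'}\beta^j(a_k,b_k)\in\Omega\qquad\text{for all }j\ge0.$$
For large $k$, choose $j$ so that the added vector has norm in $[\delta/\beta,\delta]$. Passing to a limit gives $v\pm t\xi\in\Omega$ for some $t\in[\delta/\beta,\delta]$. By compactness of this interval, the same conclusion holds for every $v\in\Omega$. Iterating and letting $\delta\to0$ proves the claim.

If $\xi$ is vertical, $\Omega$ contains the vertical axis. If not, take $v\in\Omega\setminus\mathbb R\xi$, which exists because $O$ spans, and translate it along $\xi$ to that axis. In both cases $\Omega$ contains a point $(0,b)$ with $b\ne0$. Symmetry, scaling by powers of $\beta$, and approximation finish the proof. ∎

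### A.3 Local Contraction

For $\eta>0$, define the closed set
$$F_\eta=\{\theta\in\Theta_0:[-\eta,\eta]\subseteq\theta^\top(Z-Z)\}.$$

**Lemma A.5.** *Suppose that Assumption 2.1 holds and $\theta^\star$ is fine and is a density point of some $F_\eta$. For each $\epsilon\in(0,1)$, there are $k,K,\rho_0>0$ with the following property. For every $T$ and every ambiguity set containing $\theta^\star$ with diameter $\rho\in[K\gamma^T,\rho_0]$, some tree of $k$ queries leaves diameter at most $2^{-(1-\epsilon)k/m}\rho$, whatever the answers.*

*Proof.* **Coordinates.** Choose $\delta>0$ with $q:=1/2+2\delta<2^{-(1-\epsilon)}$. Put $M=\operatorname{diam}(Z)/\delta$ and $H=\{u:\mathbf 1^\top u=0\}$.

No nonzero $u\in H$ is parallel to $\theta^\star$. By Lemma A.4 and compactness, there is a finite family of offsets with $|\theta^{\star\top}w|<\eta/2$ such that each unit $u\in H$ has $|u^\top w|>mM$ for some member.

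Regard these offsets as functionals on $H$, and choose $w_1,\dots,w_m$ among them with maximal absolute determinant. By Cramer's rule, every member is a combination of these with coefficients in $[-1,1]$. Thus, for some constant $C_W$,
$$M\|u\|_2\le\|u\|_W:=\max_i|u^\top w_i|\le C_W\|u\|_2\qquad(u\in H).$$
Let $n_i$ be a loop length realizing $w_i$.

**One round.** Suppose the ambiguity set lies in a $W$-ball with centre $\bar\theta$ and radius $s$. Suppose also that
$$\max_i\gamma^{-n_i}\Delta_T\le\delta s,\tag{3}$$
and that some $\theta'\in F_\eta$ satisfies
$$\|\theta'-\bar\theta\|_W\le\delta s,\qquad\max_i|\theta'^\top w_i|\le\eta.\tag{4}$$

Choose $v_i\in Z-Z$ with $\theta'^\top(w_i+v_i)=0$. By (2), we can compare two points of $Z$ whose difference is $\gamma^{n_i}(w_i+v_i)$. For $\theta$ in the ball,
$$|(\theta-\theta')^\top v_i|\le\operatorname{diam}(Z)\,\frac{2s}{M}=2\delta s.$$
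Combining this with (1), (3) and (4), the answer $\sigma_i\in\{\pm1\}$ implies
$$\sigma_i(\theta-\bar\theta)^\top w_i\ge-4\delta s.$$
After these $m$ queries, each coordinate lies in an interval of length $(1+4\delta)s$. The ambiguity set therefore lies in a $W$-ball of radius $qs$ whose centre has moved by at most $s$.

**Several rounds.** Fix $I$ with $(2C_W/M)q^I\le2^{-(1-\epsilon)I}$, and put $k=mI$. Start from the ball with centre $\theta^\star$ and radius $C_W\rho$.

During $I$ rounds, all radii are at least $q^IC_W\rho$ and all centres are within $C_W\rho/(1-q)$ of $\theta^\star$. Condition (3) holds if $\rho\ge K\gamma^T$ for large $K$. Since $I$ is fixed and $\theta^\star$ is a density point, (4) can be met at every such centre if $\rho\le\rho_0$ for small $\rho_0$. The final Euclidean diameter is at most $(2C_W/M)q^I\rho$. ∎

## B Proofs

### B.1 Proof of Theorem 2.3

(1) Suppose $r$ has no tie. Let $R_s$ be the compact set of returns of infinite paths from $s$, and let $v_s(\delta)$ be the length of its $\delta$-neighbourhood.

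The sets $r(e)+\gamma R_{s'}$, over the edges $e=(s,a,s')$ leaving $s$, are disjoint and have union $R_s$. For small $\delta$ their neighbourhoods are also disjoint. Since each $v_s$ is strictly increasing,
$$v(\delta)=\gamma A\,v(\delta/\gamma)>\gamma A\,v(\delta)$$
in every coordinate. Multiplying by a positive left Perron eigenvector gives $\gamma\lambda<1$.

(2) Let $h>0$ satisfy $Ah=\lambda h$. At each state $s$, order the outgoing edges $e_1,\dots,e_k$, with endpoints $s_1',\dots,s_k'$, and set
$$r(e_j)=\lambda^{-1}\sum_{i<j}h(s_i').$$
Induction on the length shows that every return from $s$ lies in $[0,h(s)]$. Returns starting with $e_j$ therefore lie in $[r(e_j),\,r(e_j)+\gamma h(s_j')]$.

These intervals are separated by gaps of at least $g=(\lambda^{-1}-\gamma)\min h>0$. Every table within $g(1-\gamma)/3$ of $r$ in the maximum norm has no tie.

(3) The graph is separated by Lemma A.1(3). Consider the vectors $x(p)-x(q)$ for infinite paths leaving a common state by different edges. They have norm at least $c$. Grouping them by the first $n$ steps covers them with $C\lambda^{2n}$ balls of radius $C\gamma^n$.

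The tables in the unit ball that have a tie thus lie in $C\lambda^{2n}$ slabs of width $C\gamma^n$. Their measure is at most $C(\gamma\lambda^2)^n$, which tends to 0. ∎

### B.2 Proof of Theorem 3.1

Assumption 2.1 holds for almost every $\phi$.

**Graphs that are not separated.** Every table has a tie, by Lemma A.1(3) and Theorem 2.3. Take shortest closed walks $p,q$ starting with two edges that violate separation. The walk $p$ avoids the first edge of $q$, so $x(p^\infty)\ne x(q^\infty)$.

For almost every $\phi$, Lemma A.1(1) gives a nondegenerate ruler, and almost every $\theta^\star$ is not orthogonal to it. Lemma A.2 then proves all the claims. From now on, the graph is separated.

**Part 1.** Let $D$ consist of the vectors $x(p)-x(q)$ for paths of equal finite length that leave a common state by different edges. This set is countable and bounded, and it avoids 0. Almost every table is therefore nonzero on all of $D$.

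Suppose such a table $r$ has $\inf_{v\in D}|r^\top v|=0$. The path lengths in a minimizing sequence must tend to infinity, and a diagonal argument produces a tie.

Hence, if $r$ has no tie, the infimum is positive and all tables near $r$ have the same signs on $D$. After its common prefix is removed, every nontrivial query has a difference in $D$. The instance is blocked.

**Part 2.** By Lemma A.3, we may assume that $\theta^\star$ is fine. Fix $w'\in O$, of length $n'$, with $\theta^{\star\top}w'>0$.

For $\theta\in\Theta_0\setminus\{\theta^\star\}$, apply Lemma A.4 to $\theta^\star$ and $u=\theta^\star-\theta$, with small $\eta$ and large $M$. The resulting offset $w''=\gamma^{-n'}w+w'$ satisfies
$$\theta^{\star\top}w''>0>\theta^\top w''.$$
Its listed query excludes a neighbourhood of $\theta$. By compactness, finitely many listed queries exclude all weights outside any prescribed open ball around $\theta^\star$. Algorithm 2 asks them once $N$ and $T$ are large, so it converges.

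**Part 3.** Since $\gamma\lambda>1$, there is a length $n$ with more than $\gamma^{-n}$ loops. The edge-count vectors of their infinite concatenations form a self-similar set with ratio $\gamma^n$. Its pieces are disjoint by Lemma A.1(2), so its dimension exceeds 1.

By Marstrand–Mattila, $\theta^{\star\top}Z$ has positive length in almost every instance. By Steinhaus and the density theorem, for almost every $\phi$, almost every $\theta^\star$ is a density point of some $F_{1/j}$. It is also fine, by Theorem 2.3(1) and Lemma A.3.

Apply Lemma A.5 with $\epsilon/2$. Part 2 gives $j_0\ge k$ and $T_0$ such that, for $T\ge T_0$, the diameter is at most $\rho_0$ after stage $j_0$. These stages use boundedly many queries.

Thereafter, as long as the diameter is at least $K\gamma^T$, the tree of Lemma A.5 is among the candidates in Step 2. A selected tree of depth $k'$ consequently multiplies the diameter by at most $2^{-(1-\epsilon/2)k'/m}$.

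Stage $j$ uses at least $j$ queries, so $O(\sqrt N)$ stages have begun after $N$ queries. The listed queries and an unfinished tree together account for $O(\sqrt N)$ queries. Hence
$$\operatorname{diam}\Theta_N\le C\,2^{-(1-\epsilon/2)(N-C\sqrt N)/m}+K\gamma^T .$$
This gives the stated bound. Enlarging $C$ covers $T<T_0$. ∎

### B.3 Proof of Theorem 3.2

Any two closed walks of length at most $L$ at a common state satisfy Lemma A.1(1). Suppose $u$ is orthogonal to every ruler. Then $u^\top z(p^\infty)$ has a single value $f(s)$ over all such walks $p$ at $s$.

Each edge $e=(s,a,s')$ begins one of these walks, say $eq$, and its rotation $qe$ is one at $s'$. Therefore
$$f(s)=u^\top\phi(e)+\gamma f(s').$$
Telescoping shows that $u^\top$ is constant on $Z$, so $u=0$.

The rulers thus span $\mathbb R^d$. By compactness, $\max_i|\theta^\top\omega_i|$ has a positive lower bound on $\Theta_0$. Apply Lemma A.2. ∎

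### B.4 Proof of Theorem 4.1

**Construction.** Put $\alpha=\gamma^L<1/2$ and choose $n\ge1$ with $2\alpha^{n+1}<1-2\alpha$. Create hub states $-n,\dots,n$, and start at 0.

Join each pair of adjacent hubs by one edge directed away from 0 and a return path of $L-1$ edges. Attach an additional cycle of length $L$ at each of $-n$, $0$ and $n$. The cycle parameter is $L$.

The first edge of the additional cycle at $n$ has feature $(1,0)$, and the corresponding edge at $-n$ has feature $(0,-1)$. All other features vanish. Assumption 2.1 holds.

At hub 0, the action *stay* enters the additional cycle, while *go* moves to hub $1$ or $-1$ with equal probability. Every other state has one action, which selects an outgoing edge uniformly.

**Comparisons.** Nonzero rewards occur only at times $n+kL$. Every return therefore has the form
$$\gamma^n\sum_{k\ge0}\alpha^kc_k,\qquad c_k\in\{\theta_1,0,-\theta_2\}.$$
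Terms of opposite sign are at least $n+1$ indices apart.

Let $\theta_1\in[1/3,2/3]$. Suppose two sequences first differ at index $k$, with $c_k>c_k'$. If $c_k=\theta_1$, their return difference divided by $\gamma^n\alpha^k$ is at least
$$\theta_1-\frac{\theta_2\alpha^{n+1}}{1-\alpha}-\frac{\theta_1\alpha}{1-\alpha}\ge\frac{\theta_1(1-2\alpha-2\alpha^{n+1})}{1-\alpha}>0.$$
Otherwise $c_k'=-\theta_2$, and the argument is symmetric. All these weights thus rank paths lexicographically by their signs, at every horizon.

**Policies.** Each excursion from 0 is equally likely to take either side, and the agent makes no decision during it. Every policy, including a history-dependent one, therefore has
$$J_\theta(\pi)=(\theta_1-\theta_2)X(\pi)$$
for some $X(\pi)\ge0$. Always staying gives $X=0$. For $T>n$, always going shows that $X_{\max}:=\max_\pi X(\pi)\ge\gamma^n2^{-n-1}$.

The losses of any policy at $\theta_1=1/3$ and $\theta_1=2/3$ sum to $X_{\max}/3$. A method has the same output distribution at both weights, so one expected loss is at least $X_{\max}/6\ge(\gamma/2)^n/12$. ∎

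### B.5 Proof of Theorem 4.2

(1) At most $2^N$ possible ambiguity sets cover $\Theta_0$, and a set of $m$-dimensional volume $V$ has diameter at least $cV^{1/m}$. This proves the worst-case bound.

The sets of volume below $N^{-2}2^{-N}$ have total volume at most $N^{-2}$. The Borel–Cantelli lemma gives the second bound.

(2) Suppose there are at most $K_T$ feature differences at horizon $T$. Each either has constant sign on the affine hull of $\Theta_0$ or cuts it in a hyperplane. The weights within distance $1/(T^2K_T)$ of these hyperplanes have volume $O(T^{-2})$.

By Borel–Cantelli, for almost every $\theta^\star$ and all large $T$, no query cuts the ball of that radius around $\theta^\star$. The same holds with any fixed multiple of the radius. We may take $K_T=C\lambda^{2T}$. If $\gamma=1$, edge-count differences are integers in $[-T,T]$, so we may also take $K_T=(2T+1)^{|\mathcal E|}$. ∎
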